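\documentclass[12pt,draftcls,onecolumn]{IEEEtran}

\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\SM}{\mathrm{SM}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{The Attainable Order of Local Optimality\\ in Variance Adjusted MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how nearly locally optimal a policy for the variance-adjusted return can be made in polynomial time. The local regret of a policy is the most that can be gained by moving its action distribution by at most $\delta$ at every state. Unless $\mathrm{P}=\mathrm{NP}$, the least local regret that can be guaranteed is $\Theta(\delta^2)$ in total variation. It is $\Theta(\delta^3)$ for the square root of the KL divergence and, among policies no worse than the uniform one, for the softmax parameter. The lower bounds hold at every fixed radius, for known tabular MDPs with two actions, bounded rewards, and episodes of expected length at most eight.
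\end{abstract}

\section{Introduction}

\IEEEPARstart{I}{n} a finite Markov Decision Process (MDP) with a known model, a policy that maximizes the expected return $J$ can be computed in polynomial time \cite{Puterman}. A risk-sensitive decision maker may prefer the objective $J-\mu V$, where $V$ is the variance of the return. Global mean-variance optimization is intractable \cite{MT,PSB}, and so algorithms for it usually aim at a local optimum.

Tamar and Mannor \cite{TM} proposed an actor-critic algorithm for this objective, with stationary policies in episodic MDPs. Their main theorem states that the gradient of the objective tends to zero along the iterates. They close by remarking that it is the restriction to local optimality that lets their algorithm get around the hardness result of \cite{MT}. In this work we ask how much local optimality can be obtained before the hardness returns.

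At a point of zero gradient, a perturbation of size $\delta$ gains $O(\delta^2)$. At a true local optimum, a small perturbation gains nothing. One might hope to move from the first guarantee toward the second with a better critic or a higher-order actor, obtaining $O(\delta^k)$ for larger and larger $k$. We find the best possible $k$. When perturbations are measured in total variation, $k=2$, so no efficient algorithm beats a first-order method by more than a constant factor. When they are measured in the softmax parameter, which is the example suggested in \cite{TM}, or by the square root of the KL divergence, $k=3$. The guarantee of \cite{TM} can therefore be improved by exactly one order.

Several works have studied the complexity of local optimization for general functions. Ahmadi and Zhang \cite{AZ} proved that it is NP-hard to find a point near an exact local minimizer of a quadratic program, and \cite{Koh} extended this to trigonometric polynomials. These results do not exclude finding a point that can be improved only slightly. Hardness of approximate solutions is known for first-order points of quadratic programs \cite{FGHS}. Closest to our question, PLS-hardness is known for points that cannot be improved by more than $\delta^{2+\gamma}$ by a unilateral move of size $\delta$ in a two-dimensional common-interest game \cite{KPP}. Both results need superpolynomially small tolerances. Daskalakis, Skoulakis, and Zampetakis \cite{DSZ} consider approximate local optima at a given radius. They record the $O(\delta^2)$ upper bound, and prove NP-hardness results for radii comparable to the diameter of the domain. In the other direction, second-order \cite{NP} and even third-order \cite{AG} optimality conditions can be approached efficiently for unconstrained functions.

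Our lower bounds differ from these in that the radius is an arbitrary fixed number, the tolerance is a constant, and the upper bound matches. To our knowledge, no such bound was known for the variance-adjusted objective, or for polynomials on a cube. In particular, the third-order guarantee of \cite{AG} cannot be made independent of the dimension.

Our approach has two parts. We first embed a class of polynomials in the variance-adjusted objective, with a scale factor that does not depend on the number of variables. We then use the inapproximability theorems of Feige \cite{Feige} and H{\aa}stad \cite{Hastad} to construct hard polynomials in this class. Since the algorithm chooses the policy, it is not enough to hide an improvement near one given policy. We must show that \emph{every} policy can be improved, unless it reveals the answer to an NP-hard problem. The matching upper bounds follow from standard methods.

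\section{Framework and Background}\label{sec:background}

We work in the undiscounted episodic setting of \cite{TM}. There are $n$ nonterminal states, including an initial state $x_0$, and a terminal state $x^*$. The reward $r(x)$ is a deterministic function of the state, and $r(x^*)=0$. Rewards and transition probabilities are rational, and are given explicitly. To exclude difficulties that are due to scale or to long horizons, we make the following assumption throughout.

\begin{assumption}\label{as:short}
The action space is $\{0,1\}$, and $|r(x)|\le 1$ for all $x$. From every state and under every policy, $x^*$ is reached within four transitions with probability at least $1/2$.
\end{assumption}

Thus all policies are proper, and an episode has expected length at most eight. A stationary policy is a vector $p\in[0,1]^n$, where $p_x$ is the probability of action $1$ at $x$. Let $B$ be the total reward of an episode, and let
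\begin{equation*}
J\triangleq\E[B],\qquad M\triangleq\E[B^2],\qquad V\triangleq M-J^2,\qquad \eta\triangleq J-\mu V .
\end{equation*}
The penalty $\mu\neq0$ is a fixed rational number.

We compare action probabilities $q,q'\in[0,1]$ in three ways:
\begin{equation*}
\begin{split}
d_{\TV}(q,q')&\triangleq|q-q'|,\\
d_{\KL}(q,q')&\triangleq\left(q\log\frac{q}{q'}+(1-q)\log\frac{1-q}{1-q'}\right)^{1/2},\\
d_{\SM}(q,q')&\triangleq\left|\log\frac{q}{1-q}-\log\frac{q'}{1-q'}\right| .
\end{split}
\end{equation*}
For $\bullet\in\{\TV,\KL,\SM\}$, the \emph{local regret} of $p$ at radius $\delta\in(0,1]$ is
\begin{equation*}
\Reg^{\bullet}_\delta(p)\triangleq\sup\left\{\eta(p')-\eta(p)\;:\; d_\bullet(p_x,p'_x)\le\delta\text{ for all }x\right\}.
\end{equation*}
The first two neighborhoods are the state-wise trust regions of \cite{TRPO}. The third is the ball $\|\theta'-\theta\|_\infty\le\delta$ for the tabular softmax policy $p_x=1/(1+e^{-\theta_x})$, whose objective we also write as $\eta(\theta)$.

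The softmax case needs one precaution. Every sufficiently saturated policy has small softmax regret, however poor it is. We therefore require that $\eta(\theta)\ge\eta(0)$, a condition met by any ascent method that starts from the uniform policy. No condition is imposed in the other two cases.

We call a search problem NP-hard if a polynomial-time algorithm for it would imply $\mathrm{P}=\mathrm{NP}$. Our reductions also show that a randomized algorithm would imply $\mathrm{NP}\subseteq\mathrm{BPP}$. Since episodes can be simulated from the model, this covers learning algorithms as well. Note that the case $\mu=0$ is easy, as an optimal policy has zero regret at every radius.

\section{An Embedding Theorem for the Variance}\label{sec:embedding}

In this section we describe the polynomials that we will realize as objectives. The states at which the action matters are called \emph{decision states}, and they are grouped into \emph{blocks}. Each block $b$ has three features. A \emph{single} block has one decision state, with action probability $q$, and we set
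\begin{equation*}
\alpha_b=\beta_b=z_b=q .
\end{equation*}
A \emph{double} block has two decision states, with action probabilities $q$ and $q'$, and we set
\begin{equation*}
\alpha_b=\frac{1+q}{2},\qquad \beta_b=\frac{1+q'}{2},\qquad z_b=\alpha_b\beta_b .
\end{equation*}
A function of the policy is \emph{admissible} if, up to an additive constant, it is given in the form
\begin{equation}\label{eq:admissible}
F=z^\top Qz+\ell^\top z+\sum_b\chi_b\,z_b(\alpha_b+\beta_b),
\end{equation}
where $Q$ is symmetric and all coefficients are rational. We let $\|F\|$ denote the sum of the absolute values of the entries of $Q$, $\ell$, and $\chi$.

The next proposition realizes every admissible function exactly. Its proof is deferred to Appendix \ref{app:embedding}.

\begin{proposition}\label{prop:embedding}
There is a constant $\kappa>0$, depending only on $\mu$, with the following property. Given an admissible $F$ with $\|F\|\le1/2$, one can construct in polynomial time an MDP that satisfies Assumption \ref{as:short}, and in which $\eta-\kappa F$ does not depend on the policy.
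\end{proposition}

As in the reduction of \cite{MT}, the variance couples two decisions through the rewards that follow them. What we need in addition is that $\kappa$ is independent of the number of blocks, while rewards and expected episode lengths stay bounded. Consequently, if $\|F\|$ is bounded by an absolute constant, a lower bound on the local regret of $F$ gives a lower bound of the same order for $\eta$.

\section{Hard Instances, and Lower Bounds}\label{sec:lower}

We give two constructions. In the first, an improvement of order $\delta^2$ is hidden at the boundary of the policy space. In the second, an improvement of order $\delta^3$ is hidden in its interior.

\subsection{Total Variation}

Feige \cite{Feige} showed that for some $\epsilon_0>0$ it is NP-hard to distinguish satisfiable 3CNF formulas from those in which at most a fraction $1-\epsilon_0$ of the clauses can be satisfied. This holds even when each clause has three distinct variables and each variable occurs five times. Form the usual graph on the literal occurrences, joining two occurrences if they share a clause or are complementary. Its degrees are at most six, and its independence number is the largest number of clauses that can be satisfied together. Hence there is a rational $\gamma\in(0,1]$ for which the following two cases are NP-hard to distinguish, for graphs with $N$ vertices and degrees at most six:
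\begin{itemize}
\item[] \emph{Yes:} there is an independent set of size $N/3$.
\item[] \emph{No:} every independent set has size at most $N/(3+2\gamma)$.
\end{itemize}

We also use the Motzkin--Straus theorem \cite{MS}: if a graph has adjacency matrix $A$ and independence number $k$, then $z^\top(I+A)z\ge(\sum_iz_i)^2/k$ for all $z\ge0$. The quadratic form below is, up to normalization, the one used by Ahmadi and Zhang \cite{AZ}. Their argument relies on exact optimality conditions. We replace it with a truncation argument that applies to approximate optima.

\begin{proposition}\label{prop:tv}
There is a constant $c>0$, depending only on $\mu$, such that it is NP-hard to find a policy $p$ that satisfies $\Reg^{\TV}_\delta(p)\le c\delta^2$ for at least one $\delta\in(0,1]$.
\end{proposition}

\begin{proof}
Take one single block for each vertex. For $v\in\R^N$ write $\bar v=\frac1N\sum_iv_i$, and let
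\begin{equation*}
H(y,v)\triangleq(3+\gamma)\,\bar y\,\bar v-\frac1N\,y^\top(I+A)v,\qquad F(z)\triangleq H(z,z).
\end{equation*}
Then $F$ is admissible, $\|F\|\le11$, and
\begin{equation}\label{eq:Hbound}
|H(y,v)|\le 11\,\|y\|_\infty\|v\|_1/N .
\end{equation}
Let $\epsilon\in(0,\gamma/64)$ be a small constant. By Proposition \ref{prop:embedding}, it suffices to decide the instance given a point $z\in[0,1]^N$ at which $F$ has regret at most $\epsilon\delta^2$, for some unknown $\delta\in(0,1]$.

Let $m=\bar z$ and $y_i=\min\{z_i,8m\}$. We answer \emph{No} if and only if
\begin{equation}\label{eq:test}
F(y)\le-\gamma\bar y^2 .
\end{equation}
In the \emph{No} case, \eqref{eq:test} holds by the Motzkin--Straus theorem. We assume that it holds in the \emph{Yes} case, and derive a contradiction.

We first show that $m$ is small. Suppose that $m>0$, and let $v=z-y\ge0$. Since $y_i=8m$ whenever $v_i>0$, we have
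\begin{equation*}
H(y,v)\le4m\bar v-8m\bar v=-4m\bar v .
\end{equation*}
For $t=\min\{1,\delta/(8m)\}$, the point $z-ty$ lies in the cube and is within distance $\delta$ of $z$. Therefore
\begin{equation*}
\begin{split}
\epsilon\delta^2\ge F(z-ty)-F(z)&=-t(2-t)F(y)-2tH(y,v)\\
&\stackrel{(a)}{\ge}t\left(\gamma\bar y^2+8m\bar v\right)\stackrel{(b)}{\ge}t\gamma m^2=\gamma\min\{m^2,\delta m/8\},
\end{split}
\end{equation*}
where $(a)$ uses \eqref{eq:test}, and $(b)$ uses $m^2-\bar y^2=(m+\bar y)\bar v\le2m\bar v$. Since $\epsilon<\gamma/64$, this gives
\begin{equation}\label{eq:msmall}
m\le\delta\sqrt{\epsilon/\gamma},
\end{equation}
which also holds when $m=0$.

Now let $g$ be $\delta$ times the indicator of an independent set of size $N/3$, so that $F(g)=\gamma\delta^2/9$. Let $h_i=\max\{g_i-z_i,0\}$. Then $z+h$ lies in the cube, $\|h\|_\infty\le\delta$, and $\|h-g\|_1\le Nm$. By \eqref{eq:Hbound} and \eqref{eq:msmall},
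\begin{equation*}
\begin{split}
F(z+h)-F(z)&=F(g)+H(h+g,h-g)+2H(h,z)\\
&\ge\frac{\gamma\delta^2}{9}-44\,\delta m\ \ge\ \left(\frac\gamma9-44\sqrt{\epsilon/\gamma}\right)\delta^2 .
\end{split}
\end{equation*}
If $\epsilon$ is small enough, depending only on $\gamma$, this exceeds $\epsilon\delta^2$, a contradiction.
\end{proof}

\subsection{A Cube as a Maximum}

The second construction needs a general cubic form, which \eqref{eq:admissible} does not provide directly. We obtain it from the inequality of arithmetic and geometric means, which expresses a cube as a maximum over the two variables of a double block. Define
\begin{equation}\label{eq:D}
D(g,y,y')\triangleq(3+g)^3+(3+y)(3+y')\big[(3+y)+(3+y')-3(3+g)\big].
\end{equation}

\begin{proposition}\label{prop:cube}
Let $|g|\le1/2$ and $y,y'\in[-1,1]$. Put $a=y-g$, $a'=y'-g$, $d=\max\{|a|,|a'|\}$, and $e=a^2+aa'+a'^2$. Then, for $t\in[0,1]$ and $h\in\R$,
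\begin{align}
D(g,y,y')-D(g,y-ta,y'-ta')&\ge td^2/8, \label{eq:D1}\\
D(g+h,y+h,y'+h)-D(g,y,y')&=he, \label{eq:D2}\\
D(g+h,y,y')-D(g,y,y')&=3hk+3(3+g)h^2+h^3, \label{eq:D3}
\end{align}
where $k$ does not depend on $h$ and $|k|\le9d$. Moreover, $D(g,g,g)=0$ and $D(g,y,y')\ge d^2/8$.
\end{proposition}

\begin{proof}
Expanding \eqref{eq:D} gives
\begin{equation*}
D(g,y,y')=(3+g)e+aa'(a+a'),
\end{equation*}
which implies \eqref{eq:D2} and $D(g,g,g)=0$. We have $e\ge3d^2/4$. Also $|a'(a+a')|\le e$, since $e-a'(a+a')=a^2$ and $e+a'(a+a')=(a+a')^2+a'^2$. Let $u=1-t$. Using $|a|\le3/2$ and $1-u^3\le\frac32(1-u^2)$, we find that the left hand side of \eqref{eq:D1} is
\begin{equation*}
(1-u^2)(3+g)e+(1-u^3)aa'(a+a')\ge(1-u^2)\left(\frac52-\frac94\right)e\ge\frac{3}{16}\,td^2 .
\end{equation*}
Taking $t=1$ gives $D\ge d^2/8$. Finally, \eqref{eq:D} gives \eqref{eq:D3} with
\begin{equation*}
k=(3+g)^2-(3+y)(3+y')=-(3+g)(a+a')-aa',
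\end{equation*}
and $|k|\le7d+d^2\le9d$.
\end{proof}

\subsection{KL Divergence and Softmax Policies}

We use the following theorem of H{\aa}stad \cite{Hastad}. Consider systems of equations $v_iv_jv_k=b$ over $\{\pm1\}$, each in three distinct variables. For every fixed $\xi'\in(0,1/4)$, it is NP-hard to distinguish systems in which a fraction $1-\xi'$ of the equations can be satisfied from those in which at most a fraction $1/2+\xi'$ can be satisfied.

We need a tripartite version. Make three copies of the variables, and replace each equation by the six equations that assign its variables to the three copies in all possible orders. For a real assignment $w$ to the new variables, let
\begin{equation*}
T(w)\triangleq\E\left[b\,w_iw_jw_k\right],\qquad \|w\|^2\triangleq\E\left[w_i^2+w_j^2+w_k^2\right],
\end{equation*}
where the expectation is over a uniformly chosen new equation. As a function of the three copies, $T$ is symmetric and trilinear. For $v$ with entries $\pm1$, the value $T_0(v)\triangleq T(v,v,v)$ is twice the fraction of original equations satisfied by $v$, minus one.

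In the second case of H{\aa}stad's theorem, $|T_0|\le2\xi'$ on the whole cube, because $T_0$ is odd and multilinear. With independent uniform signs $\rho_1,\rho_2,\rho_3$, the polarization identity reads
\begin{equation*}
T(w^1,w^2,w^3)=\tfrac16\,\E\left[\rho_1\rho_2\rho_3\,T_0(\rho_1w^1+\rho_2w^2+\rho_3w^3)\right],
\end{equation*}
and it gives $|T|\le9\xi'$ on the cube. Thus, for every fixed $\xi\in(0,1/2)$, the following two cases are NP-hard to distinguish:
\begin{itemize}
\item[] \emph{Yes:} $T(v^*)\ge1/2$ for some $v^*$ with entries $\pm1$.
\item[] \emph{No:} $T(w)\le\xi/2$ whenever $\|w\|_\infty\le1$.
\end{itemize}

\begin{proposition}\label{prop:kl}
There is a constant $c>0$, depending only on $\mu$, such that for every fixed rational $\delta\in(0,1]$ both of the following problems are NP-hard:
\begin{enumerate}
\item[(i)] find $p$ with $\Reg^{\KL}_\delta(p)\le c\delta^3$;
\item[(ii)] find $\theta$ with $\eta(\theta)\ge\eta(0)$ and $\Reg^{\SM}_\delta(\theta)\le c\delta^3$.
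\end{enumerate}
\end{proposition}

\begin{proof}
Let $\epsilon\in(0,1/10]$ be a rational absolute constant, to be chosen at the end, and put
\begin{equation*}
\lambda=\epsilon\delta,\qquad \xi=\epsilon\lambda .
\end{equation*}
Note that $\lambda\le\epsilon$. The constants in the $O(\cdot)$ notation below are absolute, and in particular do not depend on $\epsilon$, $\delta$, or the instance.

\emph{Allowed moves.} Describe an action probability $q$ by $s=2q-1$. We use two kinds of moves from $s$ to $s'$.

In an \emph{interior move}, $|s|,|s'|\le4/5$ and $|s-s'|\le\lambda$. Bounding the KL divergence by the $\chi^2$ divergence gives $d_{\KL}^2\le(s-s')^2/(1-s'^2)\le\delta^2$. The softmax parameter has derivative $2/(1-s^2)\le6$ on this range, so $d_{\SM}\le\delta$ as well.

In an \emph{inward move}, $|s-s'|\le\lambda^2$, and $s'$ lies between $s$ and some point of $[-1/2,1/2]$. Then $s'=(1-t)s\pm t$ for some $t\in[0,2\lambda^2]$. Each action keeps at least a fraction $1-t$ of its probability, so $d_{\KL}^2\le-\log(1-t)\le\delta^2$.

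\emph{The objective.} Take a single block for each variable of the tripartite system, with $w_i=2z_i-1$. Take a double block $m$ for each equation $w_iw_jw_k=b$ and each of the four patterns $\sigma\in\{\pm1\}^3$ with $\sigma_1\sigma_2\sigma_3=b$. Let $y_m$ and $y_m'$ be the values of $s$ at its two states, so that $4\alpha_m=3+y_m$ and $4\beta_m=3+y'_m$. Define
\begin{equation*}
g_m(w)\triangleq\frac{\sigma_1w_i+\sigma_2w_j+\sigma_3w_k}{6}\in\left[-\tfrac12,\tfrac12\right],
\end{equation*}
and, with $\E_m$ denoting the average over double blocks,
\begin{equation}\label{eq:Phi}
\Phi\triangleq T(w)-\frac{\lambda}{12}\|w\|^2-36\,\E_m D\big(g_m(w),y_m,y'_m\big).
\end{equation}
For a fixed equation, the signs $\sigma_1,\sigma_2,\sigma_3$ are uniform and pairwise independent. Hence
\begin{equation*}
\E_mg_m=0,\qquad \E_mg_m^2=\|w\|^2/36,\qquad \E_mg_m^3=T(w)/36 .
\end{equation*}
The terms that are cubic in $w$ therefore cancel in \eqref{eq:Phi}, leaving
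\begin{equation*}
\Phi=-972-\left(9+\frac\lambda{12}\right)\|w\|^2-36\,\E_m\left[64z_m(\alpha_m+\beta_m)-48z_m\big(3+g_m(w)\big)\right].
\end{equation*}
Thus $\Phi$ is admissible, and $\|\Phi\|=O(1)$. At the uniform policy, $\Phi=0$.

By Proposition \ref{prop:embedding}, it suffices to decide the instance given a policy at which $\Phi$ has regret at most $\epsilon\lambda^3=\epsilon^4\delta^3$, and at which, in problem (ii), also $\Phi\ge0$. We will show that in the \emph{Yes} case every such policy has $T(w)>\xi$. Evaluating $T(w)$ to within $\xi/5$ then decides the instance. Suppose, for a contradiction, that we are in the \emph{Yes} case and $T(w)\le\xi$.

\emph{The policy is close to uniform.} Let $d_m=\max\{|y_m-g_m|,|y'_m-g_m|\}$, and call $m$ \emph{bad} if $d_m>1/4$. We claim that
\begin{equation}\label{eq:close}
\|w\|^2=O(\epsilon),\qquad\text{and the fraction of bad blocks is }O(\epsilon\lambda).
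\end{equation}
In problem (ii), the inequalities $\Phi\ge0$ and $D\ge d_m^2/8$ give
\begin{equation*}
\frac{\lambda}{12}\|w\|^2+\frac92\,\E_md_m^2\le T(w)\le\epsilon\lambda,
\end{equation*}
and \eqref{eq:close} follows by Markov's inequality.

In problem (i) we test the regret with two inward moves. First, keep $w$ fixed, and move each pair $(y_m,y'_m)$ with $d_m>0$ a fraction $\min\{1,\lambda^2/d_m\}$ of the way to $(g_m,g_m)$. By \eqref{eq:D1},
\begin{equation*}
\epsilon\lambda^3\ge\E_m\min\{d_m^2,\lambda^2d_m\}\ge\lambda^2\left(\E_md_m-\lambda^2\right).
\end{equation*}
Therefore $\E_md_m\le2\epsilon\lambda$, and at most a fraction $8\epsilon\lambda$ of the blocks are bad.

Second, starting again from the given policy, replace $w$ by $(1-\lambda^2)w$ and leave the double blocks unchanged. The first term of \eqref{eq:Phi} decreases by at most $3\lambda^2\xi=3\epsilon\lambda^3$. The second increases by at least $\lambda^3\|w\|^2/12$. By \eqref{eq:D3} with $h=-\lambda^2g_m$, the third changes by $O(\lambda^2\E_md_m+\lambda^4)=O(\epsilon\lambda^3)$. The total gain is at most $\epsilon\lambda^3$, so $\|w\|^2=O(\epsilon)$. This proves \eqref{eq:close}.

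\emph{The policy can be improved.} Let $v_i=v_i^*$ if $|w_i|\le1/2$, and let $v_i=0$ otherwise. At most a fraction $4\|w\|^2$ of the equations contain a variable with $v_i=0$, and so
\begin{equation*}
T(v)\ge\tfrac12-O(\epsilon).
\end{equation*}
Draw $(\rho_1,\rho_2,\rho_3)$ uniformly from the sign patterns with product one. For each variable $i$ in the $j$th copy, let $\tilde w_i=w_i+\lambda\rho_jv_i$. Let $h_m=g_m(\tilde w)-g_m(w)$, so that $|h_m|\le\lambda/2$ and $\E_\rho h_m=0$. If $m$ is not bad, add $h_m$ to both $y_m$ and $y'_m$. If $m$ is bad, leave it unchanged. A block that is not bad has $|y_m|,|y'_m|\le3/4$, so every state that changes makes an interior move.

The signs $\rho_j$ are uniform and pairwise independent, and their product is one. Hence
\begin{equation*}
\E_\rho T(\tilde w)=T(w)+\lambda^3T(v),\qquad \E_\rho\|\tilde w\|^2\le\|w\|^2+3\lambda^2 .
\end{equation*}
By \eqref{eq:D2}, the expected change of $D$ is zero at a block that is not bad. By \eqref{eq:D3}, it is $O(\lambda^2)$ at a bad block. Using \eqref{eq:close}, the expected gain in $\Phi$ is at least
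\begin{equation*}
\left(\tfrac12-O(\epsilon)\right)\lambda^3-\tfrac14\lambda^3-O(\epsilon\lambda)\,O(\lambda^2)=\left(\tfrac14-O(\epsilon)\right)\lambda^3 .
\end{equation*}
For a small enough absolute constant $\epsilon$, this exceeds $\epsilon\lambda^3$. Some choice of signs therefore contradicts the bound on the regret.
\end{proof}

\section{Matching Algorithms}\label{sec:upper}

We now show that the orders in Section \ref{sec:lower} are attained. The methods are standard: a linearized step in the manner of Frank and Wolfe \cite{FW}, and an eigenvector step as in second-order methods \cite{NP}. The point to verify is that their guarantees do not depend on the number of states.

\begin{proposition}\label{prop:smooth}
There is a rational constant $L$, depending only on $\mu$, with the following property. If $p(t)$ is a smooth curve of policies whose first three derivatives are bounded by one in the maximum norm, then $\eta(p(t))$ and its first three derivatives are bounded by $L$ in absolute value.
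\end{proposition}

\begin{proof}
Let $P$ be the transition matrix among the nonterminal states. Its row $x$ is affine in $p_x$, so its first three derivatives in $t$ have $\ell_\infty$ operator norm at most two. By Assumption \ref{as:short}, $G=(I-P)^{-1}$ has norm at most eight. The vectors of first and second moments of the reward-to-go are $Gr$ and $G\diag(r)(r+2PGr)$ \cite{Sobel,TM}. The claim follows from $G'=GP'G$ and the product rule.
\end{proof}

In particular, a softmax parameter with zero gradient has regret at most $L\delta^2/2$. The order cannot be improved on the basis of the gradient alone. Indeed, apply Proposition \ref{prop:embedding} to one single block with $F=(z-1/2)^2/4$. Then $\theta=0$ has zero gradient and regret $\Theta(\delta^2)$.

Our \emph{first-order algorithm} works with $p$ directly, starting from the uniform policy. In each iteration it obtains an estimate $\hat g$ with $\|\hat g-\nabla\eta(p)\|_1\le L\delta/4$, and maximizes $\hat g^\top h$ subject to $\|h\|_\infty\le\delta$ and $p+h\in[0,1]^n$, taking an endpoint in each coordinate. If the maximum exceeds $L\delta^2$, it moves to $p+h$. Otherwise it stops.

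Our \emph{second-order algorithm} works with a parameterization $p_x=\phi(\theta_x)$, where $\phi(t)$ is either $1/(1+e^{-t})$ or $(1+\sin t)/2$. It starts from $\theta=0$. Let $\tau=\delta/n$. In each iteration it obtains a vector $\hat g$ and a symmetric matrix $\hat A$ with
\begin{equation*}
\|\hat g-\nabla\eta(\theta)\|_1\le L\tau^2,\qquad \|\hat A-\nabla^2\eta(\theta)\|_2\le L\tau,
\end{equation*}
and proceeds as follows.
\begin{enumerate}
\item If $\|\hat g\|_1\ge2L\delta^2$, it moves to $\theta+\delta^2\sign(\hat g)$.
\item Otherwise, an approximate eigenvector computation either certifies that $\lambda_{\max}(\hat A)\le5L\tau$, or returns $v$ with $\|v\|_2\le1$ and $v^\top\hat Av\ge4L\tau$. In the first case the algorithm stops. In the second it chooses the sign of $v$ so that $\hat g^\top v\ge0$, and moves to $\theta+\tau v$.
\end{enumerate}

Both algorithms need only inverse-polynomial accuracy, so their iterates can be kept on a fixed rational grid and each iteration takes polynomial time. The model is not needed either. By Proposition \ref{prop:smooth}, finite differences of Monte Carlo estimates of $\eta$ provide $\hat g$ and $\hat A$, with high probability, from polynomially many episodes.

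Combining these algorithms with the lower bounds gives our main theorem.

\begin{theorem}\label{thm:main}
For every rational $\mu\ne0$ there are constants $0<c<C$ such that the following holds for every fixed rational $\delta\in(0,1]$, over the class of MDPs that satisfy Assumption \ref{as:short}.
\begin{enumerate}
\item[(i)] A policy with $\Reg^{\TV}_\delta\le C\delta^2$ can be found in polynomial time. Finding one with $\Reg^{\TV}_\delta\le c\delta^2$ is NP-hard.
\item[(ii)] A policy with $\Reg^{\KL}_\delta\le C\delta^3$ can be found in polynomial time. Finding one with $\Reg^{\KL}_\delta\le c\delta^3$ is NP-hard.
\item[(iii)] A softmax parameter with $\eta(\theta)\ge\eta(0)$ and $\Reg^{\SM}_\delta\le C\delta^3$ can be found in polynomial time. Finding one with $\eta(\theta)\ge\eta(0)$ and $\Reg^{\SM}_\delta\le c\delta^3$ is NP-hard.
\end{enumerate}
\end{theorem}

\begin{proof}
The hardness claims are Propositions \ref{prop:tv} and \ref{prop:kl}. For the upper bounds we use Taylor's theorem, with the remainder bounded by Proposition \ref{prop:smooth}.

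Each step of the first-order algorithm gains at least $L\delta^2(1-\frac14-\frac12)$. Since $|\eta|\le L$, there are at most $8/\delta^2$ steps. At termination the regret is at most $L\delta^2(1+\frac14+\frac12)\le2L\delta^2$. This proves (i).

In the second-order algorithm, a step of the first kind gains at least $L\delta^4-L\delta^4/2$. A step of the second kind gains at least
\begin{equation*}
-L\tau^3+\tfrac32L\tau^3-\tfrac16L\tau^3=\tfrac13L\tau^3 .
\end{equation*}
The algorithm therefore stops after $O(n^3\delta^{-4})$ steps, at a point with $\eta(\theta)\ge\eta(0)$. At that point, $\|\nabla\eta\|_1\le3L\delta^2$ and $\lambda_{\max}(\nabla^2\eta)\le6L\tau$. If $\|h\|_\infty\le\delta$, then $\|h\|_2^2\le n\delta^2$, and so
\begin{equation}\label{eq:second}
\eta(\theta+h)-\eta(\theta)\le3L\delta^3+3L\tau n\delta^2+\tfrac16L\delta^3\le7L\delta^3 .
\end{equation}
With the logistic choice of $\phi$, this proves (iii).

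For (ii), take $\phi(t)=(1+\sin t)/2$. Given $q=\phi(t)$, write $q'=\phi(t')$ with $t'$ on the same monotone branch as $t$. Then
\begin{equation*}
\sqrt{qq'}+\sqrt{(1-q)(1-q')}=\cos\frac{t-t'}{2},
\end{equation*}
and Jensen's inequality gives
\begin{equation*}
d_{\KL}(q,q')^2\ge-2\log\cos\frac{t-t'}2\ge\frac{(t-t')^2}{4}.
\end{equation*}
Hence a KL neighborhood of radius $\delta$ is covered by a parameter ball of radius $2\delta$. Run the second-order algorithm with radius $3\delta$; the derivation of \eqref{eq:second} holds for any radius. Round its output to a rational policy, changing each parameter by at most $\delta^3$, and hence $\eta$ by at most $L\delta^3$. By \eqref{eq:second}, the KL regret of this policy is at most $7L(3\delta)^3+L\delta^3=190L\delta^3$.
\end{proof}

\section{Conclusion}

We determined the order of local optimality that can be guaranteed efficiently for the variance-adjusted return. A vanishing gradient, as in \cite{TM}, gives order two. For softmax policies, second-order information raises the order to three, and no polynomial-time actor or critic raises it further unless $\mathrm{NP}\subseteq\mathrm{BPP}$. In total variation, order two is already the limit.

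We remark that our instances use a feature of the setting of \cite{TM}: a state may be revisited, and the policy must then act with the same probabilities. For the KL bound with $\mu>0$, this feature is necessary. If no state can be revisited, then $J$ and $M$ are affine in each $p_x$, so $\eta=J-\mu M+\mu J^2$ is convex in each $p_x$. Any policy can then be rounded to a deterministic one, state by state, without loss. Running the first-order algorithm with radius $\delta^2$, and rounding before each iteration, yields a deterministic $p$ with $\Reg^{\TV}_{\delta^2}(p)\le2L\delta^4$. Since $d_{\KL}(q,q')^2\ge|q-q'|$ for $q\in\{0,1\}$, also $\Reg^{\KL}_\delta(p)\le2L\delta^4$. We do not know the exact orders in this acyclic case.

Finally, our bounds are tight in the radius only. The constants $c$ and $C$ are far apart, and we have not determined their best dependence on $\mu$ or on the length of an episode.

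\appendices
\section{Proof of Proposition \ref{prop:embedding}}\label{app:embedding}

\begin{proof}
An episode will be a sequence of \emph{visits} to blocks. The blocks are chosen by a Markov chain that does not depend on the policy, and one reward is paid after each visit. We may assume that $F$ is exactly of the form \eqref{eq:admissible}.

\emph{A visit.} A visit to block $b$ begins with a fair sign $e$, and produces two bits $R$ and $S$. In a single block, both bits equal the action taken. In a double block, the visit starts at the second decision state if $e=1$. If $e=-1$, it starts at the first decision state, and continues to the second if and only if the action is $1$. We let $R=1$ if the second state is reached, and $R=S=0$ otherwise. At the second state, action $1$ gives $S=1$, and action $0$ makes $S$ a fair bit. For both kinds of block, we have
\begin{equation}\label{eq:visit}
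\E[R]=\alpha_b,\qquad \E[S]=z_b,\qquad \E[S\mid e]=z_b+e(\beta_b-z_b).
\end{equation}

\emph{The chain of blocks.} Since $\|F\|\le1/2$, we can choose a positive rational probability vector $\nu$ with
\begin{equation*}
\nu_b\ge\sum_{b'}|Q_{bb'}|+|\ell_b|+|\chi_b| ,
\end{equation*}
by spreading the remaining mass evenly. Let $K_0$ be the stochastic matrix whose off-diagonal entries are $|Q_{bb'}|/\nu_b$. Its diagonal entries are at least $|Q_{bb}|/\nu_b$. Since $Q$ is symmetric, $K_0$ is reversible with respect to $\nu$. Define
\begin{equation*}
K=\tfrac12\left(K_0+\one\nu^\top\right),\qquad P=\tfrac14\left(I-\tfrac12K\right)^{-1}=\tfrac14\sum_{j\ge0}2^{-j}K^j,\qquad G=(I-P)^{-1}.
\end{equation*}
The matrix $P$ is positive and has row sums $1/2$. Also $\nu^\top P=\nu^\top/2$, and hence $\nu^\top G=2\nu^\top$. The series gives the entrywise inequalities
\begin{equation}\label{eq:dominate}
I\le4P,\qquad K\le8P,\qquad KP\le2P .
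\end{equation}
These inequalities will keep the rewards bounded.

The first block is drawn from $\nu$. After a visit to $b$, the next block is $b'$ with probability $P_{bb'}$. With the remaining probability $1/2$ the episode ends, which we denote by $b'=\dagger$. A fresh sign $e'$ is drawn in either case. The expected number of visits to $b$ is $2\nu_b$.

\emph{The rewards.} Let $\sigma=\sign(\mu)$ and $a=\min\{1,|\mu|\}/200$. Define
\begin{equation*}
U=\one\nu^\top-\sigma\diag(\nu)^{-1}Q,\qquad \Lambda=-\sigma\diag(\chi_b/\nu_b),
\end{equation*}
so that $|U|\le2K$ and $|\Lambda|\le I$ entrywise, and let
\begin{equation*}
W_1=(U+\Lambda)(I-P)-P,\qquad W_2=\Lambda(I-P),\qquad W_3=\Lambda .
\end{equation*}
By \eqref{eq:dominate}, we have $|W_1|\le26P$, $|W_2|\le5P$, and $|W_3|\le4P$. For $j=1,2,3$, put
\begin{equation*}
\omega_j(b,b')=\frac{(W_j)_{bb'}}{P_{bb'}},\qquad \omega_j(b,\dagger)=-2\sum_{b'}(W_j)_{bb'} .
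\end{equation*}
These functions are bounded in absolute value by $26$, $5$, and $4$, respectively. For any vector $f$ indexed by the blocks, with the convention $f_\dagger=0$, they satisfy
\begin{equation}\label{eq:omega}
\E[\omega_j(b,b')\mid b]=0,\qquad \E[\omega_j(b,b')f_{b'}\mid b]=(W_jf)_b .
\end{equation}
The reward paid after a visit is $aZ+\zeta$, where
\begin{equation*}
Z=S\big(1+\omega_1(b,b')+e'\omega_3(b,b')\big)+R\,\omega_2(b,b'),\qquad |Z|\le36 .
\end{equation*}
Given $(b,R,S,b',e')$, the noise $\zeta\in\{0,\pm1/2\}$ is drawn afresh from the symmetric distribution with variance
\begin{equation}\label{eq:noise}
\frac18-a^2Z^2+S\left(\frac a\mu-2a^2\sigma\frac{\ell_b}{\nu_b}\right).
\end{equation}
By the choice of $a$, this number lies in $[0,1/4]$, so the distribution exists. We also have $|aZ+\zeta|\le1$.

This process is an MDP of the required form. Its states are $x_0$, $x^*$, the decision states, and one state for each tuple $(b,R,S,b',e',\zeta)$. Only the tuple states carry a reward. From a tuple state the process moves to the decision state determined by $(b',e')$, or to $x^*$ if $b'=\dagger$. From any state, the process therefore terminates within four transitions with probability at least $1/2$. All the data are rational and computable in polynomial time.

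\emph{The moments.} Let $r_t$ be the reward paid after visit $t$, taken to be zero once the episode has ended. The rewards are bounded and the number of visits is geometric, so all sums below converge absolutely in expectation.

By \eqref{eq:omega}, the expected reward of a visit, given its outcome and the past, is $aS$. Hence, by \eqref{eq:visit},
\begin{equation}\label{eq:J}
J=2a\,\nu^\top z .
\end{equation}
By \eqref{eq:noise} and \eqref{eq:J},
\begin{equation}\label{eq:squares}
\E\sum_tr_t^2=\sum_b2\nu_b\left[\frac18+z_b\left(\frac a\mu-2a^2\sigma\frac{\ell_b}{\nu_b}\right)\right]=\frac14+\frac J\mu-4a^2\sigma\,\ell^\top z .
\end{equation}
We turn to the cross terms. By \eqref{eq:visit}, the expected sum of all later rewards, given the current tuple state, is $aY$, where
\begin{equation*}
Y=(Gz)_{b'}+e'(\beta_{b'}-z_{b'}),
\end{equation*}
and $Y=0$ if $b'=\dagger$. We have
\begin{equation*}
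\begin{split}
\E[ZY\mid b]&\stackrel{(a)}{=}z_b\big((P+W_1)Gz\big)_b+z_b\big(W_3(\beta-z)\big)_b+\alpha_b(W_2Gz)_b\\
&\stackrel{(b)}{=}z_b\big((U+\Lambda)z\big)_b+\Lambda_{bb}z_b(\beta_b-z_b)+\Lambda_{bb}\alpha_bz_b\\
&=z_b(Uz)_b+\Lambda_{bb}z_b(\alpha_b+\beta_b).
\end{split}
\end{equation*}
Here $(a)$ uses \eqref{eq:visit}, \eqref{eq:omega}, and the independence of $(R,S)$, $b'$, and $e'$ given $b$, while $(b)$ uses the definitions of $W_1$, $W_2$, and $W_3$. Since $\zeta$ has conditional mean zero, it follows that
\begin{equation}\label{eq:cross}
\begin{split}
2\,\E\sum_{t<t'}r_tr_{t'}&=4a^2\sum_b\nu_b\,\E[ZY\mid b]\\
&=J^2-4a^2\sigma\left(z^\top Qz+\sum_b\chi_bz_b(\alpha_b+\beta_b)\right).
\end{split}
\end{equation}
Adding \eqref{eq:squares} and \eqref{eq:cross}, and subtracting $J^2$, gives $V=\frac14+J/\mu-4a^2\sigma F$. Therefore
\begin{equation*}
\eta=J-\mu V=-\frac\mu4+4a^2|\mu|\,F,
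\end{equation*}
which proves the proposition with $\kappa=4a^2|\mu|$.
\end{proof}

\end{document}
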